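# Sharp Bounds on the Emission Rebound from Carbon Trading in a Linear-Quadratic Automotive Supply Chain Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Yao and Wang studied a differential game in which a vehicle manufacturer and $n$ retailers build a low-carbon reputation, and the manufacturer may subsidize the retailers' promotion. We ask whether carbon trading lowers the total discounted emissions of this chain, and whether the answer depends on the subsidy. We compare a constant positive carbon price with price zero, assuming that vehicles emit some carbon at price zero. We work with stable equilibria, with quadratic manufacturer value and affine retailer values, whose first-order conditions give nonnegative efforts and subsidy rates. In the decentralized model, carbon trading can raise emissions, and the supremum of the ratio is an explicit constant $1.355\ldots$. In the Stackelberg model, carbon trading always lowers emissions. If all subsidy rates are at least $x$, the retailers' reaction cancels less than the fraction $(1-x)/(1+x)$ of the direct cut. The guarantee can fail when a single retailer is left out of the subsidy program. It holds for every set of subsidized retailers if the manufacturer abates at least $5/9$ of per-vehicle emissions at price zero. All three constants are best possible.

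## 1 Introduction

The emissions of an automotive supply chain are the product of emissions per vehicle and vehicles sold. The manufacturer controls the first factor, while its retailers have much influence on the second. When consumers favor clean brands, a policy that makes vehicles cleaner may also sell more of them.

For a single profit-maximizing firm, a carbon price still cannot backfire. Adding the firm's optimality inequalities at two prices shows that its discounted emissions are no larger at the higher price. This law of demand need not hold for a supply chain, whose members react to one another and do not all pay for carbon.

A common form of cooperation in such chains is a subsidy for promotion. Jørgensen et al. [2] studied it in a goodwill game, and He et al. [3] derived feedback Stackelberg subsidy rates. Wang et al. [4] found that cost sharing under cap-and-trade can raise abatement, output and profit. Cheng et al. [1] combined a dynamic reputation, carbon trading and $n$ competing retailers, and Meng et al. [5] treated a related agricultural chain. One conclusion of [1] is that carbon trading helps to reduce emissions. However, its experiments track profits and reputation, and do not compare total emissions.

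Perverse responses to environmental policy are known elsewhere. Krass et al. [6], Dijkstra and Gil-Moltó [7] and Zhang et al. [8] showed that stricter policy can lead to dirtier technology or lower abatement effort. Levin [9] showed that a tax can raise pollution in an asymmetric Cournot market, and Sinn [10] argued that rising taxes can accelerate fuel extraction. Our mechanism is an instance of intertemporal strategic complementarity, as studied by Jun and Vives [11]. Under a carbon price, the manufacturer abates more when sales are higher. Abatement builds reputation, so promotion has a longer-lasting effect, and the retailers promote more.

We determine how far this reaction can go in the model of [1], under the equilibrium restrictions of Assumption 3 below. Without cooperation it can outweigh the direct effect of the price, and we find the exact worst case. With the Stackelberg subsidy it never does, although the manufacturer sets the subsidy only to maximize profit. Both results hold for every discount rate, initial reputation and number of retailers. We know of no earlier sharp bound of this kind for a supply chain game, or of an earlier proof that cost sharing gives such a guarantee.

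Section 2 states the assumptions. Section 3 presents the equilibrium and the results. Section 4 gives a numerical example, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem assumptions and notations

In [1], the manufacturer chooses an abatement effort $E_m$, and each of $n\ge2$ retailers chooses a promotion effort $E_{r_i}$ and a retail price $p_i$. Reputation follows
$$\dot G=\mu_mE_m+\mu_r\sum_iE_{r_i}-\delta G.$$
Retailer $i$ sells $\theta q_iG$ vehicles, where $q_i$ depends only on the retail prices, and earns $p_i$ on each. The manufacturer earns $p$ per vehicle and pays the carbon price $p_c$ on its emissions $1-\omega E_m$. Efforts cost $\lambda_mE_m^2/2$ and $\lambda_rE_{r_i}^2/2$, and the discount rate is $\rho$.

Retail prices do not enter the dynamics. Their equilibrium values, and hence $q_i>0$ and $q=\sum_iq_i$, do not depend on $G$, on $p_c$ or on the subsidy [1]. The free quota adds a constant to the manufacturer's profit, so we omit it.

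Put $d=\rho+\delta$ and $K=\theta q\mu_m\omega/(\lambda_md)$. We measure time in units of $1/d$ and profit flows in units of $\lambda_m/\omega^2$. From now on $\rho$ and $\delta$ denote the rescaled rates, so that $\rho+\delta=1$.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $g=d\omega G/\mu_m$ | Reputation, proportional to sales, with $g(0)\ge0$ |
| $r=\omega E_m$ | Share of per-vehicle emissions abated |
| $u_i=\omega\mu_rE_{r_i}/\mu_m$ | Promotion by retailer $i$ |
| $\tau=Kp_c$ | Carbon price |
| $r_0=Kp>0$ | Manufacturer's margin, also equal to $r$ at price zero |
| $h=1-r_0$ | Per-vehicle emissions at price zero |
| $\pi_i=Kp_iq_i/q>0$ | Earnings of retailer $i$ per unit of $g$ |
| $\beta=\mu_r^2\lambda_m/(\mu_m^2\lambda_r)>0$ | Relative efficiency of promotion |
| $I$, $x_i$ | Set of subsidized retailers, and their subsidy rates |
| $\eta$, $m$, $L$ | $\eta=\beta\lvert I\rvert$, $m=\sqrt{1+\eta}$, $L=1+\delta$ |

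### 2.1 Model Assumptions

**Assumption 1.** Efforts are nonnegative, and
$$\dot g=r+\sum_iu_i-\delta g.$$
The profit flows of the manufacturer and of retailer $i$ are
$$\Pi_m=(r_0-\tau+\tau r)g-\frac{r^2}{2}-\sum_i\frac{x_iu_i^2}{2\beta},\qquad \Pi_i=\pi_ig-\frac{(1-x_i)u_i^2}{2\beta}.$$

**Assumption 2.** At each instant the manufacturer chooses $r$ and the rates $x_i\in[0,1)$ for $i\in I$, and the retailers respond. For $i\notin I$ we have $x_i=0$. The case $I=\emptyset$ gives the decentralized model of [1], since the order of moves is then immaterial. The case $I=\{1,\dots,n\}$ gives its Stackelberg model.

**Assumption 3.** As in [1], the manufacturer's value function $V$ is quadratic and each retailer's value function $W_i$ is affine. We call such a feedback equilibrium *regular* if its state equation is asymptotically stable and its controls satisfy the first-order conditions, with $r,u_i\ge0$ and $x_i\in[0,1)$, at every $g\ge0$. We assume that $r_0<1$, and that regular equilibria exist at price $0$ and at the price $\tau>0$ under study.

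An *instance* is a choice of parameters and of $g(0)$ satisfying these assumptions. Like [1], we do not impose $r\le1$. However, every instance that we construct has $0\le r(t)<1$ along both equilibrium paths, so no example relies on negative emissions.

## 3 Model formulation and results

Write $\langle y\rangle=\rho\int_0^\infty e^{-\rho t}y(t)\,dt$. Up to a factor independent of $\tau$, total discounted emissions are
$$M=\langle(1-r)g\rangle.$$
Let $M_0>0$ be their value at price zero, for the same $I$ and $g(0)$.

### 3.1 Equilibrium and emission rebound

The Hamilton–Jacobi–Bellman (HJB) equations are
$$\rho V=\max_{r,\,(x_i)_{i\in I}}\{\Pi_m+V'\dot g\},\qquad \rho W_i=\max_{u_i}\{\Pi_i+W_i'\dot g\},$$
where the manufacturer anticipates the retailers' responses. Our first proposition redoes the computation of [1] for an arbitrary set $I$.

**Proposition 1.** *Let $\tau\ge0$. If $\tau(L+\eta\tau)<\delta$, let $\kappa\in[0,\delta)$ solve*
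$$\kappa(L-\kappa)=\tau(L+\eta\tau),\tag{1}$$
*and define*
$$A=\frac{\kappa-\tau}{m^2},\quad k=\tau+A,\quad \gamma=\delta-\kappa,\quad \ell=1-\kappa,\quad s=\rho+2\gamma,$$
$$D_i=\frac{\pi_i}{\ell+\beta A/2}\ \ (i\in I),\qquad D_i=\frac{\pi_i}{\ell}\ \ (i\notin I),$$
$$Z=\frac\beta2\sum_{i\in I}D_i+\beta\sum_{i\notin I}D_i,\qquad B=\frac{r_0-\tau+AZ}{\ell},\qquad f=m^2B+Z.$$
*A regular equilibrium exists if and only if $\tau(L+\eta\tau)<\delta$, $B\ge0$, and $2B\ge D_i$ for all $i\in I$. It is then unique. It has $V'=v:=Ag+B$, $W_i'=D_i$, $r=kg+B$ and $\dot g=f-\gamma g$. For $i\notin I$ it has $u_i=\beta D_i$, and for $i\in I$,*
$$u_i=\beta\Big(v+\frac{D_i}2\Big),\qquad x_i=\frac{2v-D_i}{2v+D_i}.$$

The proof is in Appendix A. The conditions on $B$ hold, for example, when $\tau\le r_0$ and $\pi_i\le2(r_0-\tau)$ for $i\in I$.

At price zero we have $r=r_0$ and $D_i=\pi_i$. Let $Z_0$ be the corresponding value of $Z$. A positive price raises each retailer's marginal value of reputation $D_i$ above $\pi_i$. Define the *rebound* $R$ and the *direct cut* $C$ by
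$$R=h(Z-Z_0),\qquad M=M_0+R-C.$$
Thus $R$ is the increase in emissions that the higher values $D_i$ would cause at price zero. The cut $C$ is the decrease that the price then achieves with the $D_i$ held fixed.

### 3.2 Decentralized model

Define
$$H(y)=\frac{1-y^2+\sqrt{(1+y^2)(1-2y+3y^2)}}{2},\qquad \nu=\min_{0\le y\le1}H(y),\qquad \Lambda=\nu^{-2}.$$
Numerically, $\nu\approx0.8590$ and $\Lambda\approx1.3552$.

**Proposition 2.** *Under Assumptions 1–3 with $I=\emptyset$, we have $M<\Lambda M_0$. For every $n$, the supremum of $M/M_0$ over all instances equals $\Lambda$, even with $g(0)=0$.*

The proof is in Appendix B. Its extremal instances have patient firms and $p_c>p$. Section 4 gives an increase of 14% with $p_c<p$.

The increase is caused by feedback. If all firms committed to effort paths, retailer $i$ would choose $u_i=\beta\pi_i$ at every carbon price, and the law of demand would apply to the manufacturer.

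### 3.3 Stackelberg leader-follower game model

The equilibrium subsidy rates increase with reputation, so the smallest one is $x=\min_ix_i|_{g=0}$.

**Proposition 3.** *Under Assumptions 1–3 with $I=\{1,\dots,n\}$,*
$$0<R<\frac{1-x}{1+x}\,C.$$
*In particular, $M<M_0$. For every $n$ and $x_*\in[0,1)$, the supremum of $R/C$ over instances with $x\ge x_*$ equals $(1-x_*)/(1+x_*)$.*

The proof is in Appendix C. The subsidy lets the manufacturer pass the carbon cost of extra sales on to the retailers, by withdrawing support. It matters that the rates are reoptimized. With rates fixed by contract, the efforts are those of the decentralized model with $\pi_i/(1-x_i)$ in place of $\pi_i$, and the worst case is again $\Lambda$.

### 3.4 Partial cooperation

**Proposition 4.** *Under Assumptions 1–3, the following hold.*

1. *For every $n$ and every proper subset $I$ of the retailers, some instance with identical $\pi_i$ has $M>M_0$.*
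2. *If $r_0\ge5/9$, then $M<M_0$ for every $I$.*
3. *For every $r_0\in(0,5/9)$, some decentralized instance has $M>M_0$.*

The proof is in Appendix D. The share $r_0$ can be observed before carbon trading is introduced.

## 4 Numerical analysis

### 4.1 Emissions with and without carbon trading

Take $n=2$, $\rho=0.2$, $\delta=0.8$, $\beta=0.5$, $r_0=0.3$, $\pi_i=0.28$ and $g(0)=0$. Integrating the path in Proposition 1 gives
$$M=\frac f\ell\Big(1-B-\frac{2kf}{s}\Big).$$

**Table 2.** Discounted emissions (rounded).

| $\tau$ | Decentralized | Change | Stackelberg | Change | Smallest rate $x$ |
|---|---|---|---|---|---|
| 0 | 0.406 | | 0.518 | | 0.36 |
| 0.05 | 0.414 | +1.9% | 0.496 | −4.2% | 0.28 |
| 0.10 | 0.423 | +4.3% | 0.475 | −8.2% | 0.18 |
| 0.15 | 0.435 | +7.2% | 0.456 | −11.9% | 0.05 |

The same policy moves emissions in opposite directions in the two models. For an exact check, take $\tau=1/4$ in the decentralized model. Then $g(t)=1-e^{-t/2}$, $r=0.1+0.3g$ and $M=13/28$, which exceeds $M_0=0.406$ by more than 14%.

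The Stackelberg chain emits more in every row, because it sells more vehicles. Proposition 3 concerns the effect of the price within that model, and does not say that the subsidy itself lowers emissions.

### 4.2 Comparison of two positive prices

Stackelberg emissions need not be monotone in the price. Take $r_0=\pi_i=1/2$, $\tau\le1/4$ and $\eta$ small. As $\rho\to0$, $M$ tends to steady-state emissions with $\delta=1$. Writing $U=\sum_iu_i$, that steady state satisfies $g=r+U$ and $(1-\tau)(1-r)=1/2-\tau g$. Hence
$$(1-r)g=\frac14+\frac U2+O(U^2)=\frac14+\frac\eta4\Big(1-\tau+\frac1{2\sqrt{1-2\tau}}\Big)+O(\eta^2).$$
The bracket is about $1.500$, $1.445$ and $1.457$ at $\tau=0$, $0.2$ and $0.25$. So Proposition 3 cannot be obtained by integrating a negative price derivative.

## 5 Conclusion

For regular equilibria of the game in [1] with $r_0<1$, the effect of carbon trading on discounted emissions depends on how the chain is organized.

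- Without cooperation, trading can raise emissions, by a factor whose supremum is $\Lambda\approx1.355$.
- When the manufacturer optimally subsidizes every retailer, trading always lowers emissions. Fixed rates or incomplete coverage do not give this guarantee.
- If at least $5/9$ of per-vehicle emissions is abated without trading, then trading lowers emissions whichever retailers are subsidized.

The analysis has limits. The carbon price is exogenous, so the results describe one chain's demand for permits and not emissions under an economy-wide cap. We also do not treat equilibria outside Assumption 3, including those in which the constraint $x_i\ge0$ binds on part of the state space.

## References

1. Y. Cheng, Z. Yao, X. Wang. Differential game analysis for cooperation models in automotive supply chain under low-carbon emission reduction policies. arXiv:2306.07211, 2023.
2. S. Jørgensen, S. P. Sigué, G. Zaccour. Dynamic cooperative advertising in a channel. *Journal of Retailing* 76, 71–92, 2000.
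3. X. He, A. Prasad, S. P. Sethi. Cooperative advertising and pricing in a dynamic stochastic supply chain: feedback Stackelberg strategies. *Production and Operations Management* 18, 78–94, 2009.
4. Z. Wang, A. E. I. Brownlee, Q. Wu. Production and joint emission reduction decisions based on two-way cost-sharing contract under cap-and-trade regulation. *Computers & Industrial Engineering* 146, 2020.
5. T. Meng, Y. Cheng, X. Pu, R. Li. Equilibrium strategies of carbon emission reduction in agricultural product supply chain under carbon sink trading. arXiv:2407.05099, 2024.
6. D. Krass, T. Nedorezov, A. Ovchinnikov. Environmental taxes and the choice of green technology. *Production and Operations Management* 22, 1035–1055, 2013.
7. B. R. Dijkstra, M. J. Gil-Moltó. Is emission intensity or output U-shaped in the strictness of environmental policy? *Journal of Public Economic Theory* 20, 177–201, 2018.
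8. W. Zhang, J. Kong, W. Zhao, J. Liu. Strategies for carbon reduction and advertising investments in partially centralized supply chains. *PLOS ONE*, e0351412.
9. D. Levin. Taxation within Cournot oligopoly. *Journal of Public Economics* 27, 281–290, 1985.
10. H.-W. Sinn. Public policies against global warming: a supply side approach. *International Tax and Public Finance* 15, 360–394, 2008.
11. B. Jun, X. Vives. Strategic incentives in dynamic duopoly. *Journal of Economic Theory* 116, 249–281, 2004.

## Appendix A Proof of the equilibrium and emission formulas

**Proof of Proposition 1.** Put $V'=v=Ag+B$ and $W_i'=D_i$. Retailer $i$ responds with $u_i=\beta D_i/(1-x_i)$. Nonnegative effort gives $D_i\ge0$, and its HJB equation excludes $D_i=0$.

The retailer's own cost is $D_iu_i/2$, so the subsidy is $u_i^2/(2\beta)-D_iu_i/2$. Choosing $x_i\in[0,1)$ amounts to choosing $u_i\ge\beta D_i$. The manufacturer's maximand is strictly concave in $r$ and $(u_i)_{i\in I}$. Its first-order conditions are $r=\tau g+v$ and $u_i=\beta(v+D_i/2)$. They give
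$$\rho V=(r_0-\tau)g+\frac{(\tau g+v)^2}{2}+\frac{\eta v^2}{2}+v(Z-\delta g)+\text{const}.$$
With $k=\tau+A$ and $\kappa=k+\eta A$, the drift is $f-\gamma g$. Comparing the coefficients of $g^2$ and $g$ gives
$$LA=k^2+\eta A^2,\qquad \ell B=r_0-\tau+AZ.\tag{2}$$
The coefficient of $g$ in each retailer's equation gives the stated $D_i$, because $\ell=\rho+\gamma$. The constant terms determine $V(0)$ and $W_i(0)$.

The first equation in (2), multiplied by $m^2$, is (1). Stability means $\kappa<\delta$. The function $\kappa(L-\kappa)$ increases on $(-\infty,\delta]$ and equals $\delta$ at $\kappa=\delta$. So a stable root exists exactly when $\tau(L+\eta\tau)<\delta$, and it is unique. By (2), $A\ge0$, with $A>0$ if $\tau>0$. The control constraints therefore hold for all $g\ge0$ exactly when they hold at $g=0$, which gives the conditions on $B$.

Finally, nonnegative efforts keep $g\ge0$, where $V$ and $W_i$ are bounded below. Integrating the HJB inequalities shows that no deviation earns more than $V(g(0))$ or $W_i(g(0))$. The stated strategies attain these values because their path is bounded. ∎

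In the rest of the paper $\tau>0$ and Assumptions 1–3 hold.

**Lemma 1.** *The coefficients satisfy:*

- (a) $\tau^2=As+m^2A^2$;
- (b) $\tau\le(1-\ell^2)/2$;
- (c) $\kappa\ell/\tau\le\ell(2-\ell)(1+m)/2$;
- (d) $0<Z-Z_0\le\kappa Z$, *with equality on the right if* $I=\emptyset$.

*Proof.* For (a), substitute $L=s+2k+2\eta A$ in (2). For (b), equation (1) and $L\le2$ give $\tau\le\kappa-\kappa^2/2$.

For (c), equation (1) gives
$$\frac{\kappa\ell}{\tau}=\frac{\ell(1+\delta)}{\ell+\delta}\Big(1+\frac{\eta\tau}{L}\Big).$$
The first factor decreases in $\delta$, and $\delta>1-\ell$, so it is at most $\ell(2-\ell)$. Equation (1) also gives $(L-2\tau)^2-4m^2\tau^2=s^2>0$. As $L>2\tau$, we get $L>2(1+m)\tau$. So the second factor is at most $(1+m)/2$.

For (d), $D_i-\pi_i$ equals $\kappa D_i$ if $i\notin I$, and $(\kappa-\beta A/2)D_i$ if $i\in I$. In the latter case $\kappa>\eta A\ge\beta A$. ∎

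Along the equilibrium path at price $\tau$, put
$$\bar g=\langle g\rangle,\quad z=\bar g-h,\quad \phi=\langle\dot g\rangle,\quad \Delta=\langle r\rangle-r_0,\quad N=\Big(z^2+\frac{\phi^2}{\rho s}\Big)^{1/2}.$$

**Lemma 2.** *We have*
$$(1-\tau)\Delta=\tau z+A\phi,\tag{3}$$
$$M=\bar g(h-\Delta)-\frac{k\phi^2}{\rho s},\qquad M_0=h\big[\bar g-m^2\Delta+\eta\tau\bar g-(Z-Z_0)\big],\tag{4}$$
$$C=\tau(N^2+\eta h^2)+\frac{A\phi^2}{\rho s}+\frac{(z-\eta h)(\tau^2z+A\phi)}{1-\tau}.\tag{5}$$

*Proof.* Equations (2) imply $A\dot g=v-r_0+\tau(1-r)$. Averaging, with $v=r-\tau g$, gives (3).

Write $g=f/\gamma+c_1e^{-\gamma t}$. Then $\phi=-c_1\gamma\rho/\ell$. Since $\ell^2=\rho s+\gamma^2$,
$$\langle g^2\rangle-\bar g^2=c_1^2\Big(\frac\rho s-\frac{\rho^2}{\ell^2}\Big)=\frac{\phi^2}{\rho s}.$$
With $r=kg+B$, this gives the formula for $M$.

Integration by parts gives $\phi=\rho(\bar g-g(0))$. The state equation and $\rho+\delta=1$ then give
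$$\bar g=\rho g(0)+\langle r+\eta v+Z\rangle=\rho g(0)+m^2(r_0+\Delta)-\eta\tau\bar g+Z.$$
In the same way, $M_0=h(\rho g(0)+m^2r_0+Z_0)$. This proves (4).

Consequently $C=M_0+R-M=(z-\eta h)\Delta+\eta\tau h\bar g+k\phi^2/(\rho s)$. Substituting $\Delta=\tau z+(\tau^2z+A\phi)/(1-\tau)$ gives (5). ∎

**Lemma 3.** *We have $f\le\ell(N+h)$ and*
$$C\ge\tau\Big[N^2+\eta h^2-\frac\eta m\sqrt{1-\ell^2}\,hN\Big].\tag{6}$$

*Proof.* By Cauchy–Schwarz, $f-\gamma h=\phi+\gamma z\le\sqrt{\rho s+\gamma^2}\,N=\ell N$. Since $\gamma<\ell$, the first claim follows.

In (5), the quadratic form
$$\frac{A\phi^2}{\rho s}+\frac{\tau^2z^2+A\phi z}{1-\tau}$$
is nonnegative, because $As\rho\le\tau^2\le4\tau^2(1-\tau)$ by Lemma 1(a,b). It remains to bound the term containing $\eta h$ in the last fraction of (5). Cauchy–Schwarz gives
$$(\tau^2z+A\phi)^2\le(\tau^4+A^2\rho s)N^2\le\tau^2(\tau^2+A\rho)N^2.$$
Using Lemma 1(a), $s+\rho=2\ell$ and $1-\tau=\ell+m^2A$, we get
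$$m^2(\tau^2+A\rho)=(1-\tau)^2-\ell^2\le(1-\tau)^2(1-\ell^2).$$
Hence $|\tau^2z+A\phi|/(1-\tau)\le\tau N\sqrt{1-\ell^2}/m$, which proves (6). ∎

**Lemma 4.** *Fix all parameters except $\tau$, with $g(0)=0$, $0<r_0<1$ and $\pi_i<2r_0$ for $i\in I$. All small $\tau>0$ give instances with $0<r(t)<1$. With $f_0=m^2r_0+Z_0$,*
$$\lim_{\tau\to0}\frac R\tau=hZ_0,\qquad \lim_{\tau\to0}\frac C\tau=(f_0-h)^2+\frac{\rho f_0^2}{L}+\eta h^2.$$

*Proof.* The conditions of Proposition 1 hold strictly at $\tau=0$, and $r(t)\to r_0$ uniformly as $\tau\to0$. By (2), $A=O(\tau^2)$, so $D_i=\pi_i(1+\tau)+O(\tau^2)$. This gives the first limit. The second follows from (5), since $\bar g\to f_0$, $\phi\to\rho f_0$ and $s\to L$. ∎

## Appendix B Proof for the decentralized model

**The constant.** For $y\in[0,1]$ put $\tau_y=(1-y^2)/2$. For every real $\xi$, expansion gives
$$1-\xi^2-y(1-y)-\frac{\tau_y}{1-\tau_y}(1-\xi)^2=\frac{(H(y)-\tau_y)^2-(\xi-\tau_y)^2}{1-\tau_y}.\tag{7}$$
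At $\xi=0.85$ the left side is at least $1-0.7225-0.25-0.0225>0$. Hence $\nu\ge0.85$. Also $H(0)=H(1)=1>H(1/2)$, so $\nu<1$ and the minimum is attained at some $y_*\in(0,1)$. At $\xi=\nu$, expression (7) is nonnegative for all $y$ and vanishes at $y_*$.

**Upper bound.** Here $\eta=0$, $\kappa=k=1-\ell$ and $A=k^2/L$. Since $B\ge0$, we have $Z\le f=\phi+\gamma\bar g$. So (4) and Lemma 1(d) give
$$M_0\ge h\big[\bar g-\Delta-k(\phi+\gamma\bar g)\big],$$
with equality if $B=0$. Put
$$X=\bar g\ge0,\qquad Y=\Lambda h>0,\qquad T=\frac{\tau}{1-\tau},\qquad \alpha=\frac{A}{k(1-\tau)}.$$
By (3), $\Delta=T(X-\nu^2Y)+k\alpha\phi$. We use $\gamma=\ell-\rho$ and the identity
$$(X-Y)(X-\nu^2Y)=(X-\nu Y)^2-(1-\nu)^2XY$$
to obtain
$$
\begin{aligned}
\Lambda M_0-M\ \ge\ &\big[1-\nu^2-k\ell-T(1-\nu)^2\big]XY+T(X-\nu Y)^2+k\rho XY\\
&+k\Big[\frac{\phi^2}{\rho s}-\phi\big((1+\alpha)Y-\alpha X\big)\Big].
\end{aligned}\tag{8}
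$$
The first bracket is nonnegative by Lemma 1(b) and (7) with $y=\ell$.

Stability gives $L>1+k$. Hence $\tau=k-k^2/L>k/(1+k)$, so $T>k>k\rho$. Also $L(1-\tau)=L\ell+k^2>1$, so $\alpha<k$ and $s<2\ell<2(1-\alpha)$. Minimizing the last bracket in (8) over $\phi$ gives
$$\Lambda M_0-M\ge k\rho\Big[P-\frac s4\big((1+\alpha)Y-\alpha X\big)^2\Big],\qquad P=(X-\nu Y)^2+XY.$$
Completing the square in either variable gives $P\ge(\nu-\frac14)Y^2$ and $P\ge(\nu-\frac14)X^2/\nu^2$. Thus $P\ge\frac35\max(X,Y)^2$. On the other hand,
$$\frac s4\big((1+\alpha)Y-\alpha X\big)^2\le\frac{(1-\alpha)(1+\alpha)^2}{2}\max(X,Y)^2\le\frac{16}{27}\max(X,Y)^2.$$
Since $16/27<3/5$, we conclude that $M<\Lambda M_0$.

**Sharpness.** Fix $\ell=y_*$, $k=1-\ell$ and $g(0)=0$. For small $\rho$, set
$$A=\frac{k^2}{L},\quad \tau=k-A,\quad X=\frac{1-\tau}{\nu-A\ell},\quad Z=\ell X,\quad r_0=\tau-AZ,$$
and choose identical $\pi_i$ with $\beta\sum_i\pi_i=\ell Z$. Then $k<\delta$, $B=0$, $\bar g=X$, $\phi=\rho X$ and $h=\nu X$. In particular $X=\nu Y$.

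In the limit $\rho\to0$ we have $k(1-\tau)=(1-\ell)(1+\ell^2)/2\le1/2$ and $A\ell\le2/27$. Hence $kX<1$, and $r_0=\frac k2(1+\ell-\ell kX)$ lies in $(0,\frac12)$. Moreover $\sup_tr(t)=kZ/\gamma$ has the same limit as $kX$. So small $\rho$ gives instances with $0\le r(t)<1$.

For these instances (8) is an equality. Its first bracket tends to zero by (7), its second term vanishes, and the remaining terms are $O(\rho)$. As $M_0\ge hr_0$ stays away from zero, $M/M_0\to\Lambda$. ∎

## Appendix C Proof for the Stackelberg game model

**Upper bound.** We first show that
$$C>\frac{\eta}{m^2}\,\kappa hf.\tag{9}$$
Put $J=\kappa\ell/(\tau m^2)$. Both parts of Lemma 3 give
$$\frac1\tau\Big(C-\frac\eta{m^2}\kappa hf\Big)\ge N^2-\frac\eta m\big(\sqrt{1-\ell^2}+mJ\big)hN+\eta(1-J)h^2.\tag{10}$$
By Lemma 1(c), $mJ\le\ell(2-\ell)$ and
$$1-J\ge1-\frac{1+m}{2m^2}=\frac{(2m+1)(m-1)}{2m^2}\ge\frac{3\eta}{4m^2}.$$
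The tangent bound $\sqrt{1-\ell^2}\le(5-3\ell)/4$ gives
$$\sqrt{1-\ell^2}+mJ\le\frac54+\frac54\ell-\ell^2\le\frac{105}{64}<\sqrt3.$$
So the discriminant of the form in (10) is at most $(\eta/m)^2\big((105/64)^2-3\big)$, which is negative. As $h>0$, this proves (9).

The definition of $x$ gives $D_i/2\le B(1-x)/(1+x)$ for every $i$. Every retailer is subsidized, and $m^2B\le f$, so
$$Z\le\frac{1-x}{1+x}\,\eta B\le\frac{1-x}{1+x}\,\frac{\eta f}{m^2}.$$
By Lemma 1(d), $0<R\le\kappa hZ$. Together with (9), this gives $R<\frac{1-x}{1+x}C$.

**Sharpness.** We allow any $I$ here, for use in Appendix D. Take $r_0=1/2$, $\pi_i=\pi\in(0,1)$, $g(0)=0$ and $\rho=\beta^2$ with $\beta$ small. Then $Z_0=\beta\pi(n-|I|/2)$ and $f_0-h=O(\beta)$. Lemma 4 gives
$$\lim_{\tau\to0}\frac R\tau=\frac{\beta\pi(2n-|I|)}4,\qquad \lim_{\tau\to0}\frac C\tau=\frac{\beta|I|}4+O(\beta^2).\tag{11}$$
For $|I|=n$, letting $\tau\to0$ and then $\beta\to0$ gives $R/C\to\pi$ and $x\to(1-\pi)/(1+\pi)$. The latter limit exceeds $x_*$ whenever $\pi<(1-x_*)/(1+x_*)$. Letting $\pi$ approach this bound proves the claim. ∎

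## Appendix D Proof for partial cooperation

**Part 1.** If $|I|<n$, choose $\pi<1$ with $\pi(2n-|I|)>|I|$. By (11), $R>C$ for small $\beta$ and then small $\tau$.

**Part 2.** Put $\sigma=2r_0-1$, so that $r_0\ge5/9$ means $4\sigma\ge h$. By (2) and Lemma 1(b),
$$\ell(B-\ell h-\sigma)\ge r_0-\frac{1-\ell^2}2-\ell^2h-\ell\sigma=\frac{\sigma(1-\ell)^2}{2}\ge0.$$
Lemma 3 then gives
$$\ell N\ge m^2B+Z-\ell h\ge m^2\sigma+Z,$$
so $\ell^2N^2\ge4m^2\sigma Z$. Minimizing the right side of (6) over $h$ gives
$$C\ge\tau N^2\Big(1-\frac{\eta}{4m^2}\Big)\ge\frac{\tau(3m^2+1)\sigma Z}{\ell^2}.$$
By Lemma 1(c), $\tau\ge2\kappa\ell/(1+m)$. Also $3m^2+1\ge2(1+m)$. Therefore
$$C\ge\frac{4\sigma\kappa Z}{\ell}>h\kappa Z\ge R.$$

**Part 3.** Now $4\sigma<h$. Take $I=\emptyset$ and $g(0)=0$, and choose the $\pi_i$ so that $Z_0=h/2-\sigma>0$. Then $f_0-h=h/2$, and Lemma 4 gives
$$\lim_{\tau\to0}\frac{M-M_0}{\tau}=h\Big(\frac h4-\sigma\Big)-\frac{\rho f_0^2}{L}.$$
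This is positive for small $\rho$. ∎
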